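\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\G{\mathscr{G}}
\newcommand\Lip{\operatorname{Lip}}
\newcommand\tr{\operatorname{tr}}
\newcommand\KL{\mathrm{KL}}
\let\epsilon\varepsilon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bf The Exact Cost of a Contraction Certificate for Deterministic Perron--Frobenius Models of Stationary Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density-based fault diagnosis replaces a stochastic system by a deterministic flow with a contraction certificate of rate $\alpha$. This paper determines the best long-horizon performance of such a model. The plant is a stationary diffusion on $\R^n$, $n\ge2$, that mixes in total variation and has a smooth positive density with an exponential moment. Its Lipschitz output is sampled in Gaussian noise. Models are invertible time-varying flows, fixed offline, with bounded exponential moments and no prescribed bound on the condition number of the metric. We show that such a model is worth exactly a source code of $(n-1)\alpha$ nats per unit time. For $\alpha>0$, the optimal Wasserstein error on trajectories, among flows with exact marginals, is the marginal-constrained distortion--rate function at this rate. For constant nondegenerate noise covariance $\Sigma$ and square-integrable drift, full-state accuracy $\epsilon\to0$ costs $\alpha\sim2(\tr\Sigma^{1/2})^2/((n-1)\pi^2\epsilon^2)$. For $\alpha>0$ we also compute the optimal loss of predictive log-likelihood. It vanishes if and only if $(n-1)\alpha$ is at least the information rate between state and measurements. Finally, for every $\alpha>0$, some bank of certified filters identifies exponentially fast any given finite set of faults with distinct measurement laws. For $\alpha\le0$, no bank does so if two faults have the same mean output.
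\end{abstract}

The marginals of a diffusion can be transported by an ordinary differential equation, its probability flow; see~\cite{cont} for the regularity this requires. Ibrahim, Taheri, Chung, and Hadaegh~\cite{source} base a fault detection, identification, and recovery architecture on this fact. They learn a deterministic Perron--Frobenius (PF) operator for each fault, penalize expansion through a contraction certificate~\cite{ls}, and run the operators in a bank of Bayes filters whose posterior is expected to concentrate. Related work studies fault separation and contraction in the space of densities~\cite{ibrahim2,kim}.

A filter uses more than marginals, since its likelihood depends on the joint law of the whole trajectory. A diffusion keeps receiving new randomness, whereas a deterministic model can only uncover randomness stored in its initial state. Uncovering it requires expansion, which the certificate restricts. The question is how well \emph{any} certified model can perform, whatever the architecture, data set, or training loss.

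Several lines of work bear on this question. Some chaotic systems stay close to Markov processes for all time~\cite{ow}, and diffusions arise as limits of fast--slow systems~\cite{km}. On a finite horizon and in dimension at least three, incompressible random motions can be approximated by smooth flows~\cite{shn}. These results do not give the least expansion needed for a prescribed process. In the opposite direction, a flow of rate $\alpha\ge0$ has entropy at most $n\alpha$~\cite{bowen,lm}, while the $\epsilon$-entropy rate of a diffusion is of order $\epsilon^{-2}$~\cite{gw}. This suggests the order of the cost, but gives neither the sharp constant nor a flow that attains it. Fitting zero-entropy dynamical models to stochastic data is analyzed in~\cite{mn}.

We answer the question for time-invariant closed loops in steady state, under Assumption~\ref{as} and Definition~\ref{def:model} below. There are three contributions. First, the optimal trajectory error of a probability flow of rate $\alpha>0$ is a distortion--rate function evaluated at $(n-1)\alpha$ (Theorem~\ref{thm:path} and Corollary~\ref{cor}). Second, the optimal loss of predictive likelihood has an exact formula with a sharp threshold (Theorem~\ref{thm:lik}). Third, mean-preserving faults with distinct measurement laws can be identified at an exponential rate exactly when $\alpha>0$ is allowed (Theorem~\ref{thm:id}). The lower bounds rest on a count of trajectories that needs no smoothness. The matching flows are smooth, live in the original state space, and reproduce every marginal exactly.

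\section{Preliminaries}
For a constant fault $\mathbf w$, consider the closed loop and measurements
\begin{equation}\label{eq:sde}
dX=\mathbf F_{\mathbf w}(X)\,dt+\sigma(X)\,dW,\qquad Y_k=h(X_k)+\nu_k .
\end{equation}
Here $X\in\R^n$ with $n\ge2$, the map $h:\R^n\to\R^{n_y}$ is Lipschitz, and the $\nu_k$ are independent standard Gaussian vectors, independent of $X$. The sampling period is the unit of time. A general positive definite measurement covariance can be absorbed into $h$. We drop $\mathbf w$ when one fault is considered.

\begin{assumption}\label{as}
The process $X$ is a stationary Markov solution with transition kernel $P_t$. Its density $\rho$ is smooth and positive, $\int e^{c|x|}\rho\,dx<\infty$ for some $c>0$, and
\[
\beta(t):=\int\|P_t(x,\cdot)-\rho\|_{\rm TV}\,\rho(x)\,dx\to0\quad(t\to\infty).
\]
\end{assumption}

This assumption is in force throughout. It holds, for example, if the coefficients are smooth and Lipschitz, $\Sigma=\sigma\sigma^\top$ is bounded and uniformly positive definite, and $x^\top\mathbf F(x)\le C-c|x|^2$. It makes all sampled and blocked versions of $X$ and $Y$ ergodic. It also gives Berbee's coupling~\cite{berbee}: pieces of $X$ separated by gaps of length at least $g$ can be coupled to mutually independent copies, each of which differs from its original with probability at most $\beta(g)$.

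\subsection{Certified Models}
\begin{definition}[Certified model]\label{def:model}
A \emph{model} consists of an initial law and a $C^1$ field $v(x,t)$ whose flow maps $\Phi_{s,t}$ are diffeomorphisms of $\R^n$. Its trajectory $Z_t=\Phi_{0,t}(Z_0)$ must satisfy $\sup_t\E e^{c|Z_t|}<\infty$ for some $c>0$. The model has \emph{rate} $\alpha$ if there is a $C^1$ metric with $0\prec\underline m\,\mathbf I\preceq\mathbf M(x,t)\preceq\overline m\,\mathbf I$ and
\begin{equation}\label{eq:cert}
\dot{\mathbf M}+2\operatorname{sym}(\mathbf M\,Dv)\preceq2\alpha\mathbf M .
\end{equation}
It is a \emph{probability flow} if $Z_t\sim\rho$ for every $t$.
\end{definition}

The PF operators of a model are the pushforwards by $\Phi_{s,t}$. The field $\mathbf F-\frac12(\nabla\!\cdot\Sigma+\Sigma\nabla\log\rho)$ used in~\cite{source} gives one probability flow when it is complete. We optimize over all of them.

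\begin{lemma}[Certificates and growth]\label{lem:cert}
A model of rate $\alpha$ satisfies, with $\kappa=(\overline m/\underline m)^{1/2}$,
\begin{equation}\label{eq:lip}
\Lip(\Phi_{s,t})\le\kappa e^{\alpha(t-s)},\qquad s\le t .
\end{equation}
Conversely, suppose that $v$ is smooth, $Dv$ is bounded, and \eqref{eq:lip} holds with some $\kappa$ and some exponent $\alpha'<\alpha$. Then the model has rate $\alpha$.
\end{lemma}
\begin{proof}
For the first claim, integrate \eqref{eq:cert} along the variational equation~\cite{ls}. For the second, choose $S>0$ with $\kappa e^{(\alpha'-\alpha)S}\le1$ and set
\[
\mathbf M(x,t)=\int_t^{t+S}e^{-2\alpha(u-t)}D\Phi_{t,u}^\top D\Phi_{t,u}\,du .
\]
This metric is bounded above and below because $Dv$ is bounded. Along the variational equation, $V=\delta x^\top\mathbf M\delta x$ obeys $\dot V=2\alpha V-|\delta x(t)|^2+e^{-2\alpha S}|\delta x(t+S)|^2\le2\alpha V$.
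\end{proof}

\subsection{Information Rates}
We write $H$ for entropy and $I$ for mutual information, both in nats. For $R>0$, let
\begin{equation}\label{eq:DT}
D_T(R)=\inf\frac1T\,\E\int_0^T|h(X_t)-h(V_t)|^2dt .
\end{equation}
The infimum is over measurable processes $V$ with $V_t\sim\rho$ for all $t$ and $I(X_{[0,T]};V)\le TR$. Constraints of this kind on the reproduction are studied in~\cite{sly,bm}. Replacing $V$, with probability $\lambda$, by an independent copy of $X$ gives
\begin{equation}\label{eq:cont}
D_T((1-\lambda)R)\le D_T(R)+2\lambda\operatorname{Var}h(X_0).
\end{equation}

For the measurements $Y=(Y_0,\dots,Y_{T-1})$ we use the ordinary distortion--rate function
\[
d(r)=\inf_{T}\ \inf_{I(Y;V)\le Tr}\frac1T\,\E\|Y-h(V)\|^2,\qquad r>0,
\]
where $V\in(\R^n)^T$ and $h$ acts on each sample. It is convex and nonincreasing. If $\bar H$ is the differential entropy rate of $Y$, the information rate between state and measurements is
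\[
\mathcal I=\lim_{T\to\infty}\tfrac1T I(X;Y)=\bar H-\tfrac{n_y}2\log(2\pi e).
\]

Two classical coding results will be used.

\emph{Source coding~\cite{gray}.} For $r,\eta>0$ and all large $m$, there are at most $e^{mr}$ words $z^b\in(\R^n)^m$ such that $\E\min_b\|Y-h(z^b)\|^2\le m(d(r)+\eta)$ for a block $Y$ of length $m$.

\emph{Soft covering~\cite{hv,cuff}.} Let $(U,V)$ take values in Polish spaces and let $R_0>I(U;V)$. Draw $\lceil e^{rR_0}\rceil$ independent words from $P_V^{\otimes r}$, and pass a uniformly chosen one through the memoryless channel $P_{U|V}$. The expected total variation distance between the output law and $P_U^{\otimes r}$ tends to zero as $r\to\infty$.

\section{Counting Certified Trajectories}
A net of initial states covers the trajectories of a model with exponent $n\alpha$. Invertibility removes one dimension. For a single smooth diffeomorphism of a compact manifold, this follows from Ruelle's inequality~\cite{ruelle} applied to the map and its inverse. A certificate provides neither time invariance nor uniform continuity of the Jacobian, so we give a topological argument.

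\begin{theorem}[Trajectory count]\label{thm:count}
Consider orbits $(z_0,\dots,z_T)$ of a sequence of homeomorphisms of $\R^n$. Suppose that $z_k\mapsto z_l$ is $\Lambda$-Lipschitz for all $k\le l$. For $0<\epsilon\le1\le B$, there is a family of at most
\[
C_n(T+1)^n(B/\epsilon)^n\Lambda^{n-1}
\]
orbits such that every orbit with $\max_k|z_k|\le B$ stays within $\epsilon$ of one of them.
\end{theorem}
\begin{proof}
Tile $\R^n$ by cubes of diameter $\epsilon/2$, and let $\mathcal S$ be the union of their faces. Put $\delta=\epsilon/(2(T+1)\Lambda)$. Choose a $\delta$-net of $\mathcal S$ with at most $C_n(B/\epsilon)^n((T+1)\Lambda)^{n-1}$ points in the ball of radius $B+1$. The family consists of all orbits that visit one of these points at some time.

Given an orbit, choose closed cubes $Q_l\ni z_l$. Moving any one of its points continuously moves the whole orbit continuously. Move $z_0$ along a ray until some point of the orbit first lies on $\mathcal S$. Let $k$ be the least index of such a point.

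Now slide $z_k$ along a segment to the nearest net point. Stop early if a point with a smaller index reaches $\mathcal S$. In that case, replace $k$ by the least such index and slide again. The index decreases strictly, so after at most $T+1$ slides the orbit visits a net point.

While the sliding index exceeds $l$, the point $z_l$ stays in $Q_l$. Each later slide moves it by at most $\Lambda\delta$. Its total displacement is therefore at most $\epsilon/2+(T+1)\Lambda\delta=\epsilon$.
\end{proof}

For a model of rate $\alpha$, apply the theorem with $B=T^2$ and $\Lambda=\kappa e^{\alpha_+T}$. Assign to each trajectory the index $J\ge1$ of a covering orbit $\hat z^J$. If some $|Z_k|$ exceeds $T^2$, set $J=0$ and $\hat z^0=0$. For fixed $\epsilon$, the number $\#J$ of possible indices and the probability of $J=0$ under the model satisfy
\begin{equation}\label{eq:J}
\begin{aligned}
\log\#J&\le(n-1)\alpha_+T+O(\log(\kappa T)),\\
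\Pb(J=0)&\le CTe^{-cT^2}.
\end{aligned}
\end{equation}

\section{Probability Flows That Realize Codes}
Two volume forms of equal finite volume on a connected, oriented, noncompact manifold are related by a diffeomorphism~\cite{gs}. We use this to identify $(\R^n,\rho)$ with the open unit cube and Lebesgue measure. Distances between states are still measured in the original coordinates.

Let $\G$ be the group of time-one maps of smooth, time-dependent, divergence-free fields with compact support in the cube. Each member of $\G$ can be executed in an arbitrarily short time by a field that vanishes near the ends of the time interval. Executing such maps in succession gives a smooth probability flow. Each construction below has a fixed compact support, so changes of coordinates affect $\kappa$ in \eqref{eq:lip} but not the exponent.

A \emph{cell} is the image of a closed box under a diffeomorphism defined near it. The next lemma is standard; compare~\cite{bg}.

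\begin{lemma}[Rearrangement]\label{lem:move}
(i) Given finitely many disjoint cells and disjoint translates of them, all in the cube, some $G\in\G$ performs these translations.

(ii) Let $\psi$ be a finite-valued measurable map from the cube to $\R^n$ whose law is at Prokhorov distance less than $\epsilon$ from $\rho$. Then $\Pb(|G-\psi|>\epsilon)\le2\epsilon$ for some $G\in\G$.
\end{lemma}
\begin{proof}
(i) The disc theorem gives a compactly supported isotopy from the identity to a map that equals the translations near the cells. The complement of the cells is connected because $n\ge2$. Moser's construction~\cite{moser}, with a primitive compactly supported in that complement, corrects the Jacobian of the final map without changing it near the cells. The same construction on the cube, applied along the isotopy, makes the isotopy volume preserving and keeps its endpoints.

(ii) By Strassen's coupling theorem, and since $\rho$ has no atoms, there are disjoint sets $E_z\subset B(z,\epsilon)$ of mass at most $\Pb(\psi=z)$ and total mass above $1-\epsilon$. Up to arbitrarily small mass, these sets and the level sets of $\psi$ are unions of cubes of one fine grid. Shrink the cubes slightly and apply (i).
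\end{proof}

Both constructions use the same stretching map. Let $\mathcal M=(\R/\mathbb Z)^{n-1}\times(0,1)$ with its flat metric. It embeds in the cube as a tubular neighborhood of a torus. Inflating a ball inside this neighborhood makes its volume as close to one as desired, and by~\cite{gs} the embedding can be given a constant Jacobian.

Fix $\Omega=[\omega,1-\omega]^n\subset\mathcal M$ with $0<\omega\le1/4$. Choose a smooth $1$-periodic $\zeta$ with $\zeta(t)=t$ on $[\omega,1-\omega]$, and $\chi\in C_c^\infty(0,1)$ equal to one there. For $K\ge4$, define
\begin{equation}\label{eq:f}
f(x)_i=x_i+K\chi(x_n)\zeta(x_{i+1})\ \ (i<n),\quad f(x)_n=x_n .
\end{equation}
This triangular map preserves volume, and letting $K$ decrease to zero shows that $f\in\G$. It satisfies $\|Df\|\le C_\omega K$ everywhere. On $\Omega$ its derivative is the identity plus $K$ times a shift matrix. This matrix $A$ has $n-1$ singular values that are at least $K-1$.

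We also use that a rotation $e^{\Xi}$ of a ball extends to a member of $\G$. Indeed, take $x\mapsto e^{\chi_0(|x|)\Xi}x$ with a radial cutoff $\chi_0$.

\subsection{Realizing Every Sequence of Words}
The first construction stores a codebook in a horseshoe, in the sense of Smale, with $n-1$ expanding directions.

\begin{lemma}[Codebook realization]\label{lem:horse}
There is $C_n$ with the following property. Let $z^1,\dots,z^N\in(\R^n)^m$, with repetitions allowed, let $\delta>0$, and let
\[
m\alpha>\log C_n+\tfrac1{n-1}\log N .
\]
Then there are $c>0$ and a smooth probability flow of rate $\alpha$, with $m$-periodic field, such that:

(i) For each $k$ there are disjoint sets of initial states, one for each $(b_0,\dots,b_{k-1})$ and each of mass at least $c(C_nN)^{-k}$. On the corresponding set, $Z_0,\dots,Z_{km-1}$ stay within $\delta$ of the concatenation $z^{b_0}\cdots z^{b_{k-1}}$.

(ii) Each sampled trajectory is either $m$-periodic or \emph{spliced}. The latter means that in every period, apart from at most one sample, it stays within $\delta$ of a prefix of one word followed by the remaining suffix of a word. The exception is never at a position where all words agree.
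\end{lemma}
\begin{proof}
Take $\omega=1/4$. Use coordinates $(a,u)\in\R\times\R^{n-1}$ centered in $\Omega$. Put $\Omega_0=[-c_0,c_0]\times U$, where $U=[-c_0,c_0]^{n-1}$ and $c_0=1/(8\sqrt n)$. Let $g\in\G$ act on $\Omega_0$ by the rotation $(u',a')\mapsto(\pm a',u')$, and put $S=g\circ f$. If $(a,u)$ and its image under $f$ lie in $\Omega_0$, then $S(a,u)=(\pm u_{n-1},u')$, where
\[
u'=Ku+(a,u_1,\dots,u_{n-2})+\text{const}\pmod{\mathbb Z^{n-1}}.
\]
For $K=CN^{1/(n-1)}$ with $C=C(n)$ large, $U$ contains $N$ disjoint closed cubes $U_b$ of side $8\sqrt n/K$. Put $B_b=[-c_0,c_0]\times U_b$.

Call the graph of an affine $1$-Lipschitz function $a:U\to[-c_0,c_0]$ a \emph{sheet}. On a sheet, the linear part of $u\mapsto u'$ is within distance $2$ of $K\mathbf I$. The image of $U_b$ thus contains a ball of radius $2\sqrt n$, and hence an integer translate of $U$. Its preimage occupies a fraction at least $(K+2)^{1-n}$ of $U$, and $S$ maps this part of the sheet affinely onto a new sheet. Induct from the sheets of constant $a$ and use Fubini's theorem. The points with $S^ip\in B_{b_i}$ for all $i<k$ then have volume at least $c(C_nN)^{-k}$.

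Embed $\mathcal M$ in $\R^n$. After conjugation by a map from Lemma~\ref{lem:move}(i), applied in a large cube, the projections of $B_1,\dots,B_N$ on the first axis are disjoint and increasing. Let $Q$ be a box containing these cells and the support of the isotopy to $S$. Rescale so that $Q$ is a very small box in the unit cube.

Between each two consecutive projections choose $m$ disjoint open intervals, numbered $0,\dots,m-1$ from left to right. For position $j$, remove from $Q$ the slabs over the intervals numbered $j$. This leaves $N$ disjoint boxes, of which the $b$-th contains $B_b$. If $Q$ is small enough, some $G_j\in\G$ sends the $b$-th box within $\delta$ of $z^b_j$ for every $b$. Where all words agree, move $Q$ without cutting it.

Define $Z_{km+j}=G_jS^kp$ with $p$ uniform, and execute each transition during one sampling interval. Only finitely many $G_j$ occur, so \eqref{eq:lip} holds with exponent $m^{-1}\log(CK)$. Lemma~\ref{lem:cert} gives the rate, and the volume estimate gives (i). Points outside $Q$ are fixed by $S$ and give periodic trajectories. Points of $Q$ remain in $Q$ and lie in at most one removed slab at a time. The ordering of the slabs gives (ii).
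\end{proof}

\subsection{Realizing Typical Sequences}
Most of the mass escapes from a horseshoe. To match trajectory laws, nearly all of the mass must keep producing randomness at the maximal rate. We obtain this by inserting rotations between the stretches. Random perturbations are used to secure Lyapunov exponents in~\cite{bxy}, and negative moments of the distance between two points appear in~\cite{bs}. The last step below is the leftover hashing argument of~\cite{ill}.

\begin{lemma}[Deterministic symbol source]\label{lem:coin}
For $\theta\in(0,1)$ and all large integers $M$, there are maps $S_k\in\G$ and labelings $\lambda_k$ of the cube by $\{1,\dots,M\}$ such that:

(i) Only finitely many labelings occur. The $S_k$ are generated by fields with a common compact support and uniformly bounded derivatives. Any $l$ consecutive $S_k$ compose to a map with Lipschitz constant at most $\kappa M^{(1+\theta)l/(n-1)}$, for some fixed $\kappa$.

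(ii) Let $p_0$ be uniform and $p_{k+1}=S_kp_k$. The symbols $b_k=\lambda_k(p_k)$ can be coupled with independent uniform symbols $b_k^*$ so that
\[
\limsup_{k\to\infty}\frac1k\sum_{i<k}\Pb(b_i\ne b_i^*)\le\theta .
\]
\end{lemma}
\begin{proof}
Embed $\mathcal M$ with volume at least $1-\theta/3$. It suffices to obtain error $2\theta/3$ on $\mathcal M$. Set $K=M^{(1+\theta/2)/(n-1)}$, and define $s<n-1$ by $K^s=M^{1+\theta/3}$. Put $N=\lceil K^s\rceil$ and $\eta=\theta^2/(50n)$. Constants $C$ below depend only on $n$ and $\theta$.

\emph{Step 1: a random step.} Choose $\omega$ and finitely many disjoint closed balls in the interior of $\Omega$ so that a compact set $\Gamma$ inside their interiors has volume at least $1-\eta$. For $O\in SO(n)$, let $g_O\in\G$ rotate every ball by $O$ about its center. Write $O=e^\Xi$ with $\|\Xi\|\le\pi$, so that the derivatives of $g_O$ are bounded uniformly. Then $S=f\circ g_O$ satisfies $\|DS\|\le CK$. Its determinant is one, so $\|DS^{-1}\|\le(CK)^{n-1}$. For large $M$, any sequence of such maps has the properties required in (i).

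Partition $\mathcal M$ into cubes of a very small side $\delta$. Give them independent uniform labels $a(\cdot)\in\{1,\dots,N\}$, and independently draw $O$ from Haar measure. Define
\[
V(p,p')=\max\{1,(K\delta/\operatorname{dist}(p,p'))^s\}.
\]
We claim that for $p\in\Gamma$ and $p'\ne p$,
\begin{equation}\label{eq:two}
\E\big[\mathbf 1_{a(p)=a(p')}V(Sp,Sp')\big]\le\frac CN\,V(p,p').
\end{equation}

There is $\delta_0>0$, depending on $K$, such that $\operatorname{dist}(p,p')\le\delta_0$ implies $\operatorname{dist}(Sp,Sp')=|AO(p-p')|$. We have $|Ae|\ge(K-1)|\Pi e|$ for an orthogonal projection $\Pi$ of rank $n-1$. Since $s<n-1$, the function $|\Pi e|^{-s}$ is integrable on the unit sphere. Hence
\begin{equation}\label{eq:drift}
\E V(Sp,Sp')\le1+CK^{-s}V(p,p').
\end{equation}
If $\operatorname{dist}(p,p')>\delta_0$, the images are at distance at least $\delta_0(CK)^{1-n}$. This exceeds $K\delta$ for small $\delta$, so \eqref{eq:drift} holds again.

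If $p$ and $p'$ lie in the same cube, then $V(p,p')\ge(K/\sqrt n)^s$, and \eqref{eq:drift} implies \eqref{eq:two}. Otherwise their labels agree with probability $1/N$, independently of $O$, and \eqref{eq:two} follows as well.

For $p\notin\Gamma$, the bound on $DS^{-1}$ gives \eqref{eq:two} with an additional factor $\Lambda=N(CK)^{(n-1)s}$. Note that $\log\Lambda\le2n\log M+C$.

\emph{Step 2: a deterministic sequence.} Given $k$ choices of rotation and labeling, let $a_i$ be the label of $p_i$. Let $n_k$ count the indices $i<k$ with $p_i\notin\Gamma$. With primes denoting a second orbit, put
\[
\Psi_k=\iint\mathbf 1_{\{a_i=a_i',\ i<k\}}\Lambda^{-n_k}V(p_k,p_k')\,dp_0\,dp_0' .
\]
We have $\Psi_0\le C$, since $s<n$ and $K\delta\le1$. By Step 1, a random next choice gives $\E\Psi_{k+1}\le(C/N)\Psi_k$. Fix successive choices that do at least as well as this average.

Volume preservation gives $\int n_k\,dp_0\le\eta k$. Since $V\ge1$, Jensen's inequality gives $\log\Psi_k\ge-H(a_0,\dots,a_{k-1})-\eta k\log\Lambda$. Therefore
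\begin{equation}\label{eq:ent}
H(a_0,\dots,a_{k-1})\ge k(\log N-2n\eta\log M-C).
\end{equation}

\emph{Step 3: uniform symbols.} Let $\pi_k$ be the conditional law of $a_k$ given the earlier labels. Call a label heavy if $\pi_k(a)>M^{-1-\theta/6}$. Then
\[
\sum_a\pi_k(a)\log(N\pi_k(a))\ge\tfrac\theta6(\log M)\,\pi_k(\text{heavy})-1 .
\]
The left side has mean $\log N-H(a_k\mid a_0,\dots,a_{k-1})$. By \eqref{eq:ent}, the time average of $\E\pi_k(\text{heavy})$ is at most $12n\eta/\theta+C/\log M\le\theta/3$.

Map the $N$ labels to $M$ symbols by a uniformly random function. A variance computation shows that the image of the light part of $\pi_k$ is within $(M\cdot M^{-1-\theta/6})^{1/2}\le\theta/3$ of the uniform measure of the same mass, in expected $\ell^1$ norm. For each $k$, fix a function that achieves this bound on average over the past. Let $\lambda_k$ be its composition with the $k$-th labeling.

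The conditional law of $b_k$ is now within $2\theta/3$ of uniform in total variation, on average over time and the past. Successive maximal couplings produce the independent symbols $b_k^*$. All labelings are constant on the cubes of one grid, so only finitely many occur.
\end{proof}

\section{Trajectory Matching}
The squared $2$-Wasserstein error per unit time between the output trajectories of the plant and of a model is
\[
\mathcal W_T=\inf_{\text{couplings}}\frac1T\,\E\int_0^T|h(X_t)-h(Z_t)|^2dt .
\]

\begin{theorem}[Optimal trajectory error]\label{thm:path}
Under Assumption~\ref{as}, the limit $D(R)=\lim_TD_T(R)$ exists for $R>0$. For $\alpha>0$, every probability flow of rate $\alpha$ satisfies $\liminf_T\mathcal W_T\ge D((n-1)\alpha)$. Moreover,
\[
\inf\ \limsup_{T\to\infty}\mathcal W_T=D\big((n-1)\alpha\big),
\]
where the infimum is over smooth probability flows of rate $\alpha$.
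\end{theorem}
\begin{proof}
Put $R=(n-1)\alpha$.

\emph{Lower bound.} Fix a coupling of $X$ and $Z$, and let $J$ be the index in \eqref{eq:J}. Draw $V$ from the conditional law of $Z$ given $J$, conditionally independently of $(X,Z)$. Then $V_t\sim\rho$ and $I(X;V)\le H(J)\le TR+o(T)$. If $J\ne0$, then \eqref{eq:lip} gives $|V_t-Z_t|\le2\kappa e^\alpha\epsilon$ throughout $[0,T]$. The event $J=0$ contributes $o(1)$, since $\rho$ has a fourth moment. Using \eqref{eq:cont} and letting $\epsilon\to0$ gives
\begin{equation}\label{eq:low}
\mathcal W_T\ge D_T(R)-o(1).
\end{equation}

It remains to find flows with $\limsup\mathcal W_T$ arbitrarily close to $D_*=\liminf D_T(R)$. Together with \eqref{eq:low}, this also proves that the limit exists.

\emph{The codebook.} Fix a small $\eta>0$. Choose $g$ with $\beta(g)\le\eta$, and $L\ge g/\eta$ with $D_L(R)\le D_*+\eta$. By \eqref{eq:cont}, there are $R'<R$ and a process $V$ on $[0,L]$ with marginals $\rho$, information $I(X_{[0,L]};V)<LR'$, and distortion at most $D_*+2\eta$. Freeze $V$ at a suitable time in each interval of a fine partition. It becomes piecewise constant, keeps its marginals and information bound, and has distortion at most $D_*+3\eta$.

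Draw $M=\lceil e^{rLR'}\rceil$ words $z^b$, each made of $r$ independent copies of $V$. Write $z_j^b$ for the value on the $j$-th interval. For uniform $b$, pass $z^b$ through the reverse channel $P_{X|V}^{\otimes r}$ to obtain a path $\tilde X$. By soft covering and the law of large numbers, for large $r$ some codebook has three properties:
\begin{itemize}
\item the law of $\tilde X$ is within $\eta$, in total variation, of that of $r$ independent copies of $X_{[0,L]}$;
\item the mean distortion per unit time between $\tilde X$ and $z^b$ is at most $D_*+4\eta$;
\item the Prokhorov distance from the law of $z^b_j$ to $\rho$ has time average at most $\eta$.
\end{itemize}

\emph{The flow.} Apply Lemma~\ref{lem:coin} with $\theta\le\eta$ and $(1+\theta)R'<R$, taking $r$ large enough. Let $\epsilon_{kj}$ be the Prokhorov distance from the law of $z_j^{\lambda_k(p)}$ to $\rho$. Its upper long-run time average is at most $2\eta$. Apply Lemma~\ref{lem:move}(ii) to this map, with tolerance $\epsilon_{kj}+\eta$, to obtain $G_{kj}\in\G$. Only finitely many such maps are needed.

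On the $j$-th interval of the $k$-th block of length $rL$, hold $Z_t=G_{kj}p_k$. Execute the transition to the next value during the last fraction $\eta$ of the interval. The result is a smooth probability flow with bounded $Dv$. It satisfies \eqref{eq:lip} with exponent $(1+\theta)\log M/((n-1)rL)$, which is below $\alpha$ for large $r$. By Lemma~\ref{lem:cert}, it has rate $\alpha$.

\emph{The coupling.} Berbee's coupling matches $X$ with independent blocks of length $L$, outside the first $g$ time units of each block and an event of probability $\eta$ per block. Couple each group of $r$ blocks maximally with a path $\tilde X$ generated from $b^*_k$. Finally, couple the $b_k^*$ with the flow by Lemma~\ref{lem:coin}.

Outside events of time-averaged probability $O(\sqrt\eta)$, we have $X_t=\tilde X_t$ and $|Z_t-z_j^{b_k^*}|\le2\sqrt\eta$. Both $X_t$ and $Z_t$ have law $\rho$, so the exceptional events cost $O(\eta^{1/4})$ by Cauchy--Schwarz. Thus $\limsup\mathcal W_T\le D_*+O(\eta^{1/4})$.
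\end{proof}

At high accuracy the drift drops out. The reduction to Brownian motion below is in the spirit of~\cite{dereich}, with an added step that restores the marginals.

\begin{corollary}[Sharp cost of accuracy]\label{cor}
In addition to Assumption~\ref{as}, let $h(x)=x$, let $\sigma$ be constant and invertible, and let $\mathbf F\in L^2(\rho)$. Let $\alpha(\epsilon)$ be the infimum of the rates of probability flows with $\limsup\mathcal W_T\le\epsilon^2$. Then
\[
\lim_{\epsilon\to0}\epsilon^2\alpha(\epsilon)=\frac{2(\tr\Sigma^{1/2})^2}{(n-1)\pi^2}.
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:path}, it suffices to show $RD(R)\to c_\Sigma:=2(\tr\Sigma^{1/2})^2/\pi^2$. Cut time at the multiples $t_k$ of $\tau=R^{-3/4}$. Put $U_k=X_{t_k}+\tau\xi_k$, with independent standard Gaussian $\xi_k$. On the $k$-th interval,
\[
X_t=U_k+\sigma(W_t-W_{t_k})+O_{L^2}(\tau),
\]
and $\tau^2=o(1/R)$. The sequence $U$ carries $O(\tau^{-1}\log R)=o(R)$ nats per unit time about $X$.

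The Brownian pieces are independent and are functions of $X$. Their covariance eigenvalues are $\sigma_i^2\tau^2/(\pi^2(l-\frac12)^2)$, $l\ge1$, where the $\sigma_i^2$ are the eigenvalues of $\Sigma$. Since $R\tau\to\infty$, reverse water-filling gives them distortion $(1+o(1))c_\Sigma/R$ per unit time at rate $(1+o(1))R$; see~\cite{berger}. If $V$ is admissible in \eqref{eq:DT}, then $V_t-U_k$ reproduces these pieces at such a rate. This proves the lower bound.

For the upper bound, pass each piece through its optimal Gaussian test channel at rate $(1-o(1))R$, and add $U_k$. The result has information rate at most $R$ and distortion $(1+o(1))c_\Sigma/R$. Its marginal at time $t$ is $\rho*\mathcal N(0,\Gamma_t)$ with $\|\Gamma_t\|=O(\tau)$.

The Fisher information of $\rho$ is finite because $\mathbf F\in L^2(\rho)$~\cite{br}, and convolution does not increase it. The curve $\rho_u=\rho*\mathcal N(0,u\Gamma_t)$ has velocity $-\frac12\Gamma_t\nabla\log\rho_u$. Hence $\mathbb W_2(\rho_1,\rho)=O(\tau)$. Applying the optimal transport map at each time restores the marginals, adds no information, and changes the distortion by $o(1/R)$.
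\end{proof}

\section{Fault Inference}
Run the exact Bayes filter with the PF operators of a model as its prediction step. If $Q$ is the law of the model trajectory, the product of the first $T$ predictive likelihoods is
\[
q_T(y)=(2\pi)^{-Tn_y/2}\int e^{-\|y-h(z)\|^2/2}\,Q(dz).
\]
This quantity is at most one and decreases with $T$. It is therefore enough to estimate it along the multiples of a fixed period.

Let $Y$ come from the plant and put $c_y=\frac{n_y}2\log2\pi$. For any conditional law $Q_Y$ of a trajectory $Z$ given $Y$, the Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
\begin{split}
-\E\log q_T(Y)\le{}&\E\,\KL(Q_Y\|Q)\\
&+\tfrac12\E\|Y-h(Z)\|^2+Tc_y,
\end{split}
\end{equation}
with equality for the posterior of the model. Taking $Q_Y=Q$ shows that the left side is $O(T)$. For the posterior, both expectations on the right are thus $O(T)$. By \eqref{eq:J} and the entropy inequality, a posterior sample has $J=0$ with probability tending to zero.

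\subsection{Predictive Likelihood}
Let $p_T$ be the true density of $Y$. The loss per sample relative to the exact stochastic filter is $\mathcal L_T=T^{-1}\E\log(p_T(Y)/q_T(Y))$. Define
\[
\mathcal E(R)=\inf_{0<r\le R}\big\{r+\tfrac12d(r)\big\}-\mathcal I-\tfrac{n_y}2 .
\]

\begin{theorem}[Optimal likelihood loss]\label{thm:lik}
Let Assumption~\ref{as} hold and let $\alpha>0$. Every model of rate $\alpha$ satisfies $\liminf_T\mathcal L_T\ge\mathcal E((n-1)\alpha)$. Over smooth time-periodic probability flows of rate $\alpha$,
\[
\inf\ \limsup_{T\to\infty}\mathcal L_T=\mathcal E\big((n-1)\alpha\big).
\]
This value is zero if $(n-1)\alpha\ge\mathcal I$. Otherwise it is at least $(\mathcal I-(n-1)\alpha)^2/n_y$.
\end{theorem}
\begin{proof}
Put $R=(n-1)\alpha$, and note that $c_y-\bar H=-\mathcal I-n_y/2$. Let $Z$ be a posterior sample with index $J$, and put $r_T=I(Y;J)/T$. Then $r_T\le R+o(1)$ by \eqref{eq:J}, and $Tr_T\le\E\,\KL(Q_Y\|Q)$ by data processing. Cauchy--Schwarz gives
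\[
\E\|Y-h(\hat z^J)\|^2\le\E\|Y-h(Z)\|^2+C\epsilon T+o(T).
\]
The left side is at least $T\,d(r_T+\epsilon)$. Insert these bounds in the equality case of \eqref{eq:gibbs}. Letting $T\to\infty$ and then $\epsilon\to0$ proves the lower bound, by continuity of $d$.

Conversely, fix $r<R$ and $\eta>0$. Realize a source code of large length $m$, with $N\le e^{mr}$ words, by Lemma~\ref{lem:horse}. Keep in $q_{km}(Y)$ only the initial states that follow the best word in every block. This gives
\[
\limsup\mathcal L_T\le r+\tfrac{\log C_n}m+\tfrac12(d(r)+\eta)+C\delta+c_y-\bar H .
\]
Taking $m$ large and $\eta,\delta$ small proves the equality.

The choice $V=X$ gives $d(r)\le n_y$ for $r>\mathcal I$. By continuity, $\mathcal E(R)\le0$ when $R\ge\mathcal I$. On the other hand, $I(Y;V)\ge H(Y)-H(Y-h(V))$, and Gaussians maximize entropy. Thus $d(r)\ge n_ye^{u}$ with $u=2(\mathcal I-r)/n_y$, so
\[
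r+\tfrac12d(r)-\mathcal I-\tfrac{n_y}2\ge\tfrac{n_y}2(e^u-1-u)\ge\tfrac{n_y}4u_+^2 .
\]
The last two claims follow.
\end{proof}

Thus exact marginals cost nothing in optimal likelihood, and giving them up does not lower the threshold.

\subsection{Identification by a Filter Bank}
Consider a finite fault library, with one model and one likelihood $q_T^i$ for each fault $i$. The bank \emph{identifies exponentially} if, under every fault $i$ and for all $j\ne i$,
\[
\liminf_{T\to\infty}\frac1T\log\frac{q^i_T(Y)}{q^j_T(Y)}>0\quad\text{almost surely}.
\]
With positive priors, this says that the posterior probability of a wrong fault decays exponentially.

\begin{theorem}[Identification needs expansion]\label{thm:id}
Let Assumption~\ref{as} hold for each fault of a finite library.

(a) If two faults have the same mean output $\E h(X_0)$, no bank of models of rate $\alpha\le0$ identifies exponentially.

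(b) If the measurement processes have pairwise distinct laws, then for every $\alpha>0$ some bank of smooth probability flows of rate $\alpha$ identifies exponentially.
\end{theorem}
\begin{proof}
\emph{(a)} Fix a model of rate $\alpha\le0$ and a plant with mean output $\mu$. Let $Z$ be a posterior sample. Its index satisfies $H(J)=o(T)$.

Couple each progression $(Y_{a+gl})_l$ to an independent sequence by Berbee's coupling. The informations of independent variables about $J$ sum to at most $H(J)$. By Pinsker's inequality, the total variation distance from the law of $(Y_k,J)$ to the product of its marginals has time average at most $2\beta(g)+(gH(J)/T)^{1/2}$. Since $g$ is arbitrary and $Y_0$ has a fourth moment,
\[
\textstyle\sum_{k<T}\E\big|\E[Y_k\mid J]-\mu\big|^2=o(T).
\]
We also have $\E\|h(Z)-\mu\|^2=O(T)$. Replace $Z$ by $\hat z^J$, use Cauchy--Schwarz, and let $\epsilon\to0$. This gives $\E\langle Y-\mu,h(Z)-\mu\rangle=o(T)$.

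Put $A_T=-\log\int e^{-\|h(z)-\mu\|^2/2}Q(dz)$. Expanding the square in the equality case of \eqref{eq:gibbs}, and using the Gibbs principle again, gives the lower bound in
\[
-\E\log q_T(Y)=A_T+\tfrac T2\operatorname{Var}Y_0+Tc_y+o(T).
\]
The upper bound follows by taking $Q_Y\propto e^{-\|h(z)-\mu\|^2/2}Q$.

The number $A_T$ depends on the plant only through $\mu$. For two faults with equal means, therefore,
\[
\E_i\log(q^i_T/q^j_T)+\E_j\log(q^j_T/q^i_T)=o(T).
\]
By Jensen's inequality, each log-ratio divided by $T$ is bounded below by $-C-\|Y\|^2/T$, which is uniformly integrable. Exponential identification would make both expectations grow linearly, by Fatou's lemma. This is a contradiction.

\emph{(b)} Each model will spend $m$ \emph{active} samples imitating its plant, followed by $\ell$ \emph{idle} samples near a fixed point. A long idle phase makes the required rate small.

Assume there are at least two faults, so that $h$ is not constant. Put $e_i=c_y+\frac12\inf_z\E_i|Y_0-h(z)|^2$. Since $\operatorname{Var}_ih(X_0)>0$, the Gaussian entropy bound gives $e_i>\bar H_i$. As the measurement laws differ, there are a window length $a$, a number $\gamma>0$, and Lipschitz functions $\psi_{ij}:(\R^{n_y})^a\to[0,1]$ with $\E_i\psi_{ij}\ge\E_j\psi_{ij}+4\gamma$. Set
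\[
c_1=\min\{\gamma^2/a^2,\ \min_i(e_i-\bar H_i)\}>0 .
\]

\emph{The codebooks.} Put $\tilde\psi_{ij}(z)=\E\psi_{ij}(h(z)+\nu)$. Call a word of length $m$ \emph{$j$-typical} if, for all $i\ne j$, the sum of $\tilde\psi_{ij}-\E_j\psi_{ij}$ over every run of consecutive windows is at most $\gamma m/2$. By the ergodic theorem, the sampled state under fault $j$ is $j$-typical with probability tending to one. Hence there is a finite-valued function $V$ of this sampled block $X$, with only $j$-typical values, such that $\E_j\|V-X\|^2=o(m)$.

Let $\bar q$ be the density of $h(V)+\nu$. Apply \eqref{eq:gibbs} with the conditional law of $V$ given $Y$, and use $I(Y;V)\le I(Y;X)$. We obtain
\[
-\E_j\log\bar q(Y)\le m\bar H_j+o(m).
\]
List the values of $V$ with repetitions so that each has at least half its probability as its frequency. Append to each word $\ell$ copies of a point $z^{(j)}$.

The parameters are chosen in the following order. First take $m$ large. Next take $\ell$ so large that Lemma~\ref{lem:horse} applies with rate $\alpha$ to all the codebooks. Then take $z^{(j)}$ to attain $e_j$ within $1/\ell$. Finally take $\delta$ small, and realize each codebook with the stationary density of its own fault.

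\emph{The correct model.} Suppose fault $i$ is active, and let $T=k(m+\ell)$. Sum Lemma~\ref{lem:horse}(i) over all symbol sequences and apply the ergodic theorem. Almost surely,
\begin{equation}\label{eq:own}
\limsup_k-\tfrac1k\log q^i_T\le m\bar H_i+\ell e_i+\tfrac12c_1m .
\end{equation}

\emph{A wrong model.} Split $q_T^j$ into its periodic and spliced parts. The empirical means and variances of $Y$ converge at each position of the period. Hence the periodic part is at most $\exp(-k(m+\ell)e_i+o(k))$.

For the spliced part, the idle samples contribute a factor at most $\exp(-k(\ell e_i-1))$ for large $k$, uniformly over trajectories. Let $\hat q$ be the subprobability density that this part assigns to the active samples. Let $\hat p$ be their true density. Let $E_k$ be the event that the sum of $\psi_{ij}-\E_j\psi_{ij}$ over all active windows is at least $3\gamma km$. Under fault $i$, almost surely $E_k$ holds for all large $k$.

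Given any spliced trajectory, the mean of this sum over the measurement noise is at most $k(\gamma m+2a+C\delta m)\le2\gamma km$. Each noise vector changes the sum by at most $a$. The bounded differences inequality gives
\[
\E_i[\mathbf 1_{E_k}\hat q/\hat p]\le e^{-2\gamma^2km/a^2}.
\]
By Markov's inequality and Borel--Cantelli, $\hat q\le e^{-c_1km}\hat p$ for all large $k$.

The active blocks form a stationary ergodic process. By Barron's theorem~\cite{barron}, $-k^{-1}\log\hat p$ converges almost surely to its entropy rate. This rate is at least $m\bar H_i$, since conditioning also on the idle samples can only reduce it. Combining the two parts gives
\[
\liminf_k-\tfrac1k\log q_T^j\ge m\bar H_i+\ell e_i+c_1m-1 .
\]
This exceeds \eqref{eq:own} when $c_1m>2$.
\end{proof}

\section{Example}
Consider regulation with loss of actuator effectiveness,
\[
dX=-\lambda X\,dt+dW,\qquad\lambda=1-w\in(0,1],\qquad h(x)=x .
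\]
Different faults have different stationary densities, so they are separated in $\mathbb W_2$. All of them have mean zero, and Theorem~\ref{thm:id}(a) applies.

For the stationary probability flow of~\cite{source}, the failure is explicit. That field is zero, so $q_T^i$ is a common factor times $\int\rho_i(x)e^{-T|x-\bar Y|^2/2}dx$, where $\bar Y$ is the sample mean. Hence
\[
q^i_T/q^j_T\to\rho_i(0)/\rho_j(0)=(\lambda_i/\lambda_j)^{n/2}
\]
almost surely. The limiting posterior is the same whichever fault is active.

The threshold in Theorem~\ref{thm:lik} is given by the Kalman filter. We have $\mathcal I=\frac n2\log(1+P)$, where $P>0$ solves
\[
P=\frac{e^{-2\lambda}P}{1+P}+\frac{1-e^{-2\lambda}}{2\lambda}.
\]
For $n=2$ and $w=0$, this gives $P\approx0.476$ and $\mathcal I\approx0.39$. The plant contracts at rate $-1$, yet a deterministic model must be allowed to expand at rate about $0.39$ before its likelihood loss can be made arbitrarily small.

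\section{Conclusion}
For stationary diffusions satisfying Assumption~\ref{as}, a certificate of rate $\alpha>0$ gives a deterministic invertible model an information budget of $(n-1)\alpha$ nats per unit time. Smooth flows with exact marginals come arbitrarily close to using all of it. This determines the optimal trajectory error and the optimal likelihood loss. A nonpositive rate rules out exponential identification of mean-preserving faults. Enforcing $\alpha\le0$ during training therefore limits inference in a way that more data cannot repair.

The constructions establish sharpness and are not proposed as algorithms. Their speeds and metric condition numbers can be very large, and the likelihood results concern exact filters, not finite particle sets. Models that inject noise or adapt their field to the measurements lie outside the lower bounds. The optimal tradeoff under a prescribed condition number, and the case of nonstationary plants, are not settled here.

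\end{document}
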